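# Acyclic Encodings of Lifted Action Models: What Predicate Invention Can and Cannot Recover

Claude

*Autonomous unpublished manuscript*

## Abstract

The SIFT+ and SYNTH+ algorithms learn STRIPS+ models from traces by alternately inventing predicates and recovering omitted action arguments. Their completeness rests on the hidden domain having an acyclic dependency graph. Acyclicity, however, is a property of how a domain is written, which the learner never sees. We ask which domains can be rewritten in acyclic form when any predicates may be invented. A single instance has a well-formed acyclic encoding exactly when its traces are counter-free and every action that can be done twice in a row is idle. For lifted domains whose fluents are accessed through explicit arguments, we give a decidable criterion under which all cycles can be removed. It is the weakest sufficient condition that depends on queries and effects alone. In general the question is undecidable, and counting is not the only obstacle: every instance of a simple linked-list domain has a well-formed acyclic encoding, but no acyclic domain encodes them all.

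## 1 Introduction

Lifted STRIPS models can be learned from action traces when the actions show all their arguments (Gösgens, Jansen, and Geffner 2025). Many arguments can be omitted when the states are visible (Jansen, Gösgens, and Geffner 2025). Gösgens, Jansen, and Geffner (2026), henceforth GJG, combine the two ideas in a loop: known arguments are used to invent predicates, and these are used to recover further arguments. The resulting algorithms, SIFT+ and SYNTH+, come with completeness theorems for domains that are well-formed, strongly connected, and *acyclic*, meaning that no predicate is needed to compute its own updates.

These theorems leave the reach of the loop open. The loop may invent predicates that the hidden domain does not have, so a cycle in that domain need not be an obstacle. On the other hand, whatever the loop builds is acyclic. The relevant question is therefore whether the hidden domain behaves like *some* acyclic domain.

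This work gives three answers.

1. For single instances, we characterize exactly the behaviors that have acyclic encodings, with and without well-formedness (Theorem 8).
2. For a class of lifted domains that we call *keyed*, we characterize exactly the queries and effects whose cycles can be removed for all instances at once (Theorem 10).
3. Outside this class, we identify a second obstacle that no single instance reveals (Lemma 12 and Theorem 13).

The negative results hold for any number of invented predicates, of any arity, and any number of iterations. The positive results use auxiliary objects with static predicates that carry no information about the dynamics. They establish that encodings exist, and we make no claim that these are small or quickly found.

After a preview, related work, and background, we develop one tool for ruling out encodings and one for building them. The main theorems and examples follow.

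## 2 Preview

In the *Bookmark* domain, each agent $g$ has a position and a saved position, and the actions are

$$\mathit{move}(g,c),\quad \mathit{save}(g),\quad \mathit{back}(g). \tag{1}$$

Here *save* copies the position into the saved position, and *back* does the reverse. Each predicate is updated from the other, so the domain is cyclic. It nevertheless has a well-formed acyclic encoding.

In *Hanoi*, it is natural to name only the two pegs:

$$\mathit{move}(p,q). \tag{2}$$

Three such moves exchange two discs. A model must then track the parity of the number of exchanges, which no acyclic model can do.

In *Library*, a book is pulled out of a pile and put on top, and one can check that a book lies on another:

$$\mathit{pull}(x),\quad \mathit{on?}(x,x'). \tag{3}$$

Nothing is counted here, and each pile has an acyclic encoding. Yet no acyclic domain works for piles of all sizes.

## 3 Related Work

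**Learning with implicit arguments.** The closest results are Theorems 6 and 8 of GJG. They give sufficient conditions on a fixed encoding. They do not address which behaviors have such an encoding.

**Languages of plans.** The plan languages of STRIPS instances form a proper subclass of the star-free languages (Lin and Bercher 2022). Such facts have been used to analyze transformers on planning traces (Núñez-Molina, Gómez, and Geffner 2025; Sarrof et al. 2026), but without implicit arguments. We borrow from Núñez-Molina et al. the use of test actions to expose the state.

**Cascades.** The star-free languages are the counter-free regular languages (Schützenberger 1965; McNaughton and Papert 1971), and their automata decompose into cascades of resets (Krohn and Rhodes 1965). The first part of Theorem 8 applies this decomposition; the treatment of well-formedness is new. Bojańczyk and Stefański (2020) prove a Krohn–Rhodes theorem for finitely many single-use registers, whereas keyed domains have unboundedly many registers and copy freely. Aperiodic flow between registers appears in Filiot, Krishna, and Trivedi (2014). Renumbering by age, which we use in Theorem 10, is familiar from determinization (Piterman 2007).

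**Data structures.** Sunflowers are an established tool for lower bounds on dynamic data structures (Frandsen, Miltersen, and Skyum 1997; Ramamoorthy and Rao 2018). Lemma 12 applies them level by level, to updates that are adaptive but free of feedback.

## 4 Background

### 4.1 STRIPS+

A domain $\mathcal D$ has predicates, one schema per action name, and a class of legal finite instances. A schema $a(x)$ has explicit arguments $x$ and implicit arguments $z_1,\dots,z_n$. Each $z_i$ has a *subquery* in the precondition. Whenever the action applies, $z_i$ is the only object satisfying that subquery, given $x$ and $z_1,\dots,z_{i-1}$. We call the remaining preconditions *guards*.

Deletes are applied before adds. An action without effects is a *test*. A predicate is *fluent* if it occurs in an effect, and *static* otherwise. A domain is *well-formed* if, in reachable states, no applicable action adds a true atom or deletes a false one. As in SIFT, two lifted effects of the same sign may ground to the same atom.

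A *word* is a sequence of ground actions $a(o)$, showing explicit arguments only. We write $s\cdot w$ for the state reached from $s$ by $w$, and $L(P)$ for the set of words applicable in the initial state of the instance $P$.

**Definition 1 (Encoding).** An instance $P'$ *encodes* $P$ if $L(P')=L(P)$. A domain $\mathcal D'$ *encodes* $\mathcal D$ if every instance of $\mathcal D$ is encoded by an instance of $\mathcal D'$.

This is the instance-by-instance equivalence of Jansen et al. (2025), restricted to action traces and allowing new predicates and objects.

### 4.2 Dependency Graphs

The dependency graph has an edge from each predicate to the implicit arguments in its effects. It also has an edge from each implicit argument to the predicates and earlier implicit arguments in its subquery.

There is one exception, which reflects GJG's mutex features and the graphs in their Figure 1. A *row* is the set of atoms $p(o,\cdot)$ that share all arguments but the last; a nullary atom is a row by itself. A *mutex delete* is a delete effect $p(t,z)$ in which the subquery of $z$ is the atom $p(t,z)$ itself. It empties a row whatever the value of $z$, so it creates no edge from $p$ to $z$.

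In an acyclic domain, the *level* of a predicate is the largest number of fluent predicates on a path starting at it. Static predicates have level 0. The *depth* of the domain is the largest level.

Each iteration of SIFT+ or SYNTH+ invents predicates over arguments found in earlier iterations. If only static predicates are observed, the domain built in $d$ iterations is thus acyclic and of depth at most $d$.

### 4.3 Counter-Free Automata

**Definition 2 (Counter-Free).** A language $L$ is *counter-free* if there is an $n$ such that $uw^nv\in L \iff uw^{n+1}v\in L$ for all words $u,w,v$. A complete deterministic finite automaton is *counter-free* if there is an $n$ such that $q\cdot w^n=q\cdot w^{n+1}$ for all states $q$ and words $w$.

The minimal automaton of a counter-free regular language is counter-free. We use the following classical result (Krohn and Rhodes 1965; see Maler 2010).

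**Theorem 3 (Krohn–Rhodes).** *For every counter-free automaton with states $Q$ there are an automaton with states $C_1\times\dots\times C_r$, each $C_i$ finite, and a partial map $\varphi$ from its states onto $Q$, such that:*

- *On each letter, coordinate $i$ is either kept or set to a value. The choice and the value depend only on the letter and on coordinates $1,\dots,i-1$.*
- *If $\varphi(c)$ is defined, then $\varphi(c\cdot\sigma)=\varphi(c)\cdot\sigma$ for every letter $\sigma$.*

We call this automaton a *cascade*.

## 5 Overrides: What Acyclic Domains Cannot Do

An *override* makes one fixed set of atoms true and another false, and leaves the rest unchanged. It *touches* the atoms in these two sets. Overrides are closed under composition, and applying one twice is the same as applying it once.

**Lemma 4.** *Let $s,s'$ be reachable states of an instance of an acyclic domain that agree on the levels $\le j$, and let $w$ be applicable in both. Then $w$ acts on the levels $\le j+1$ by the same override from both states. The touched set is a union of at most $m|w|$ atoms and rows, where $m$ bounds the number of effects of a schema.*

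*Proof.* Consider a single action, and an implicit argument reachable in the graph from a predicate of level $\le j+1$. Its subquery mentions only predicates of level $\le j$, and earlier implicit arguments of the same kind. By induction along the order of the arguments, it has the same value in $s$ and $s'$. Hence each effect on a level $\le j+1$ adds the same atom, deletes the same atom, or empties the same row in both states. The successor states again agree on the levels $\le j$, and the claim follows by induction on $|w|$. ∎

**Lemma 5 (Repetition).** *Let $s$ be a reachable state in an acyclic domain of depth $r$.*

1. *If $w^{r+1}$ is applicable in $s$, then $s\cdot w^r=s\cdot w^{r+1}$. Consequently every $L(P)$ is counter-free, with $n=r+1$.*
2. *If the domain is well-formed and $a(o)a(o)$ is applicable in $s$, then $a$ is a test.*

*Proof.* (1) Put $s_j=s\cdot w^j$. We show that $s_j$ and $s_{j+1}$ agree on the levels $\le j$, for $j\le r$. This is clear for $j=0$. If it holds for $j<r$, then $w$ acts on the levels $\le j+1$ by one override $\omega$ from both states. On those levels, $s_{j+2}=\omega(\omega(s_j))=\omega(s_j)=s_{j+1}$. Thus $w$ is a loop at $s_r$, and the claim about $L(P)$ follows.

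(2) Suppose that $a$ has effects, and let $j+1$ be the lowest level they affect. The states $s$ and $s\cdot a(o)$ agree on the levels $\le j$. The second application therefore repeats the same override and changes nothing on level $j+1$. But in a well-formed domain every effect changes its atom. ∎

Fully observed fluent predicates, which GJG remove from the graph, can be placed at level 0. The proof of Lemma 4 then applies to the unobserved predicates in any two runs with the same observations. So the equation in Lemma 5(1) still holds when the observations repeat with period $|w|$.

## 6 Layered Programs: Building Acyclic Domains

We describe encodings as programs. *Values* are objects, finitely many constants, and nested tuples of these. An *array* maps values, called addresses, to values. *Expressions* for an action $a(x)$ are built from $x$, constants, tuples, projections, static functions of the instance, array reads $M[e]$, and conditionals "if $e_1=e_2$ then $e_3$ else $e_4$". Ill-typed operations return a constant $\bot$.

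**Definition 6 (Layered Program).** A *layered program* has arrays $M_1,\dots,M_r$. Each action has a guard $e=e'$, which may read all arrays, and a list of assignments $M_i[e]:=e'$, whose expressions read only $M_1,\dots,M_{i-1}$. Expressions are evaluated before the action, and the last assignment to an address prevails. An instance fixes the objects, the static functions, and the initial array contents, which are objects or constants.

Conditionals can express any finite table and any Boolean combination of equations. An assignment can be made conditional by diverting it to a reserved address $\#$ whose content is ignored.

Assignments often write a value that is already there, which well-formedness forbids. The next lemma shows that this can be repaired unless an action repeats.

**Lemma 7 (Compilation).** *Every layered program is encoded by an acyclic STRIPS+ domain, with polynomially many objects. The domain can be taken well-formed if no ground action with assignments is ever applicable twice in a row.*

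*Proof.* Using conditionals and $\#$, arrange that every action with assignments has exactly $m\ge1$ of them for each array, and that assignments to equal addresses write equal values.

*Translation.* Assignments read only earlier arrays, so the width and nesting of all values that arise are bounded in terms of the program. Add all values within these bounds as *scratch objects*. Add static *scratch predicates* for the constants and for the graphs of tuple formation, projection, and the conditional. One more static predicate restricts explicit arguments to the original objects.

Each array becomes a binary predicate, and each subexpression becomes an implicit argument whose subquery is a single atom. The guard becomes a static atom on one such argument. The assignment $M[e]:=e'$ becomes a mutex delete $M(e,z)$ together with the add effect $M(e,e')$. Every row of $M$ keeps exactly one true atom, so all implicit arguments are determined. Paths from $M_i$ reach only earlier arrays, so the domain is acyclic. It is well-formed provided that every assignment changes the content of its address.

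*Making every assignment a change.* Before translating, modify each array $M$ as follows. It now stores pairs (value, stamp), and reads take the first component. A new one-address array $\mathit{Last}$ is placed just before $M$.

Let $\alpha$ be the tuple consisting of the name and explicit arguments of the current action. Let its original assignments be $M[e_k]:=v_k$, and let $\mathit{Last}$ hold $(\alpha',e'_1,v'_1,\dots,e'_m,v'_m)$. For $k=1,\dots,m$, the new assignments are:

- $M[e_k]:=(v_k,\alpha)$;
- $M[e'_k]:=(v'_k,\bot)$ if $e'_k\notin\{e_1,\dots,e_m\}$, and otherwise a duplicate of $M[e_1]:=(v_1,\alpha)$.

In addition, $\mathit{Last}:=(\alpha,e_1,v_1,\dots,e_m,v_m)$. Actions without assignments receive none. Initially $\mathit{Last}=(\alpha_0,\#,\bot,\dots,\#,\bot)$ and $M[\#]=(\bot,\alpha_0)$ for a new constant $\alpha_0$, and all other stamps are $\bot$.

The assignments still read only earlier arrays, and the first components evolve as before. By induction, $M[e'_k]=(v'_k,\alpha')$ for all $k$, and every other address has stamp $\bot$.

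Here $\alpha'$ is $\alpha_0$ or the most recent action with assignments. The actions in between did not change the state, so the hypothesis gives $\alpha\neq\alpha'$. An assignment of the first kind thus replaces the stamp $\bot$ or $\alpha'$ by $\alpha$. One of the second kind is a duplicate, or replaces $\alpha'$ by $\bot$. The content of $\mathit{Last}$ changes as well. ∎

The scratch predicates depend only on the set of objects and on a few size bounds. Revealing them tells a learner nothing about the transitions.

Strong connectedness comes for free. Suppose $P'$ encodes a strongly connected $P$. Follow a word $u$ into a bottom strongly connected component of $P'$, and then a word $v$ such that $uv$ returns $P$ to its initial state. Restarting $P'$ at the state reached by $uv$ preserves its language and makes it strongly connected. For strongly connected domains, the well-formed encodings below therefore meet the hypotheses of GJG's completeness theorem for SYNTH+, with the static predicates observed.

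## 7 Properties

### 7.1 Single Instances

An action name $a$ is *repeatable* in $P$ if some word $u\,a(o)a(o)$ is in $L(P)$. It is *idle* if $u\,a(o)$ and $u$ have the same continuations in $L(P)$ whenever $u\,a(o)\in L(P)$. Both notions depend on the traces alone.

**Theorem 8 (Instances).** *Let $P$ be any STRIPS+ instance.*

1. *$P$ is encoded by an instance of an acyclic domain if and only if $L(P)$ is counter-free.*
2. *$P$ is encoded by an instance of a well-formed acyclic domain if and only if, in addition, every repeatable action name is idle.*

*Proof.* Necessity is Lemma 5. For sufficiency, apply Theorem 3 to the minimal complete automaton of $L(P)$. Name the objects of $P$ by constants, and store each coordinate of the cascade in a one-address array. The updates are finite tables over the action and the earlier arrays, so they form a layered program.

Start in a cascade state that $\varphi$ maps to the initial state. In cascade state $c$, the guard of $a(o)$ says that $\varphi(c)\cdot a(o)$ is accepting. Since $L(P)$ is prefix-closed, the applicable words are exactly those of $L(P)$, and Lemma 7 gives (1).

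For (2), drop the assignments of the idle names. When applicable, these actions are loops in the minimal automaton, so $\varphi(c)$ remains correct. No action with assignments is now repeatable, and Lemma 7 gives a well-formed domain. ∎

No fixed depth suffices. The prefixes of $(ab)^n$ satisfy both conditions, but require depth at least $n$ by Lemma 5.

### 7.2 Keyed Domains

The encoding in Theorem 8 depends on the instance. We now look for one that serves all instances of a domain.

**Definition 9 (Keyed Domain).** A domain is *keyed* if:

- Every row has exactly one true atom. We write $p[o]$ for its last argument and call $o$ the *key*.
- Every subquery is one atom $p(t,z)$, and $t$ consists of explicit arguments if $p$ is fluent.
- The effects are assignments $p[t]:=t'$, each a mutex delete with an add. Here $t$ consists of explicit arguments and $t'$ is any argument.
- The guards are equalities and inequalities between arguments.

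Ground actions that would assign the same row twice are excluded. Constants are static predicates with the empty key, and Boolean predicates can be written as functions into two constants.

Like acyclicity, our criterion ignores guards and initial states. Accordingly, the *free version* $\mathcal D^*$ of $\mathcal D$ drops the guards and admits every finite instance with one true atom per row. It also has a test $p?(x,x')$ with precondition $p(x,x')$ for each fluent $p$.

An *entry* is a row of a fluent predicate, over an infinite supply of objects. Its *support* is the set of objects in its key. Its *type* is its predicate together with the equality pattern of its key. A ground action assigns to certain entries terms built from entries, explicit arguments, and static functions.

Draw a *flow edge* $c\to c'$ if some ground action assigns to $c'$ a term containing $c$. The edge is *computing* if some such term differs from $c$ itself. The flow edges induce a finite graph on types, whose strongly connected *components* we order topologically. An edge is *internal* if the types of its ends lie in one component. The first two conditions are:

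- **(K1)** No internal edge is computing.
- **(K2)** The ends of every internal edge have the same support.

A *block* $B$ is the finite set of entries with a given component and support. Under K1 and K2, a ground action $\alpha$ treats each $c\in B$ in one of two ways. It may give $c$ the old content of an entry $f_\alpha(c)\in B$, where $f_\alpha(c)=c$ if $c$ is not assigned. Otherwise it gives $c$ an *input*, a term whose entries all lie in earlier components, and $f_\alpha(c)$ is undefined.

We call $f_\alpha$ the *source map* of $\alpha$ on $B$, and put $f_{\alpha_1\cdots\alpha_n}=f_{\alpha_1}\circ\dots\circ f_{\alpha_n}$. The last condition is:

- **(K3)** No map $f_w$, on any block, has a cycle of length at least two.

Up to renaming there are finitely many edges, blocks, and source maps, so the three conditions are decidable.

**Theorem 10 (Keyed Domains).** *For a keyed domain $\mathcal D$, the following are equivalent:*

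- *(a) $\mathcal D^*$ is encoded by an acyclic domain.*
- *(b) $L(P)$ is counter-free for every instance $P$ of $\mathcal D^*$.*
- *(c) K1, K2, and K3 hold.*

*In this case $\mathcal D$ itself is encoded by an acyclic domain. That domain can be taken well-formed if no ground action of $\mathcal D$ with effects is ever applicable twice in a row.*

By Theorem 8, condition (b) says that each instance has an acyclic encoding of its own. The theorem turns these into a single lifted encoding.

*Proof.* **(a) implies (b)** by Lemma 5.

**(b) implies (c).** The tests distinguish any two states of an instance. So (b) implies that the sequence $s\cdot w^n$ is eventually constant, for every state $s$ and every word $w$ of original actions. We contradict this whenever a condition fails.

First, every internal edge $c\to c'$ lies on a cycle of entries. Flow edges are preserved by renaming objects, so a path of types back to the type of $c$ lifts to a path from $c'$ to $\pi(c)$, for a permutation $\pi$ of finitely many objects. We obtain a path from $c$ to $\pi(c)$ through the given edge. Following its images under $\pi,\pi^2,\dots$ leads back to $c$.

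Note also that the actions witnessing the edges of a path form a word. After this word, the last entry of the path holds a term containing the old content of the first.

*K1.* A computing internal edge thus gives a word $w$ and an entry $c$ whose new content contains its old content under a static function. Name the objects in $w$ as $0,\dots,k-1$, and interpret each static function as one plus the sum of its arguments.

As keys are explicit, $w$ reads and assigns a fixed set of $N$ entries. Over the natural numbers it acts on them by an affine map $v\mapsto Av+b$ that strictly increases coordinate $c$. Starting from $v_0=0$, we have $v_{n+1}-v_n=A^nb$, so $A^Nb\ne0$.

Choose a prime $q$ larger than $k$ and than all coordinates of $A^Nb$, and take the instance with objects $\mathbb Z_q$. The kernels of the powers of $A$ over $\mathbb Z_q$ stabilize by the $N$-th power. Hence $A^nb\not\equiv0 \pmod q$ for all $n$, and the state never stabilizes.

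*K2.* If an internal edge changes the support, a cycle through it has entries $d,d'$ and an object $o$ that is in the support of $d$ but not of $d'$. By K1 the cycle only copies. It therefore gives a word $w$ that copies $d$ to $d'$ and a word $w'$ that copies $d'$ to $d$.

Take fresh objects $o_1,o_2,o_3$, and let $d_i,w_i,w'_i$ result from renaming $o$ to $o_i$. These renamings fix $d'$, so $w_{ij}=w_iw'_j$ copies $d_i$ to $d_j$. It does not assign the third entry $d_k$, because it does not mention $o_k$. Hence $w_{13}w_{21}w_{32}$ exchanges the contents of $d_1$ and $d_2$. If these differ initially, the state never stabilizes.

*K3.* If $f_w$ has a cycle of length at least two, give its entries distinct contents. Every repetition of $w$ rotates them.

**(c) implies (a) and the final claims.** Consider first one block $B$ with $m$ entries in a fixed order. We store its contents in *slots* $1,\dots,m$, sorted by age. A *directory* $\rho:B\to\{1,\dots,m\}$, whose image is an initial segment, says that the content of $c$ is in slot $\rho(c)$.

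On an action with source map $f$, the slots in $\rho(f(B))$ survive. They are renumbered $1,\dots,h$ in their present order, and each $c$ in the domain of $f$ is directed to the new number of $\rho(f(c))$. The other entries receive the slots $h+1,h+2,\dots$ in the order of $B$, and these slots are filled with their inputs. Since $h$ is at most the size of the domain of $f$, there are enough slots.

This representation has two properties.

*(i) Slot $i$ keeps its content, receives an input, or receives the content of a slot $j>i$.* This holds because renumbering never increases a number. Which case occurs depends only on $\rho$ and $f$.

*(ii) The directories form a counter-free automaton over the source maps.* To see this, start from any directory $\rho$ and give every stored value a birth date. The initial slots come first, in order. The inputs follow, ordered by time and, within one step, by the order of $B$. By induction, the current directory maps $c$ to the rank of its date among the dates currently held in $B$.

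Now take a word $w$ and put $F=f_w$. By K3, each $F^m(c)$ is either a fixed point of $F$ or undefined. Consider the situation after $w^n$ with $n\ge m$. In the first case, $c$ holds the value born in the initial slot $\rho(F^m(c))$. In the second, it holds an input born in the last $m$ copies of $w$, at an entry and a distance from the end that do not depend on $n$. The dates are therefore ordered alike for all $n\ge m$, which gives $\rho\cdot w^m=\rho\cdot w^{m+1}$.

By (ii) and Theorem 3, a cascade maintains the directory. By (i), the slots can follow the cascade in the order $m,m-1,\dots,1$, each being written from earlier arrays only.

It remains to handle all blocks with one program. Fix a component and a support size. Once an enumeration $o$ of the support is chosen, the entries of a block can be named by their predicates and by positions in $o$. Under these names all such blocks have the same source maps, and hence the same cascade. We use one array per cascade coordinate and per slot, addressed by $o$. Each block is thus kept in one copy per enumeration. The arrays are grouped by component, in topological order, and each copy starts with a bijective directory.

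The content of an entry $p[t]$ is then an expression. The equality pattern of $t$ selects a copy and a name, $\varphi$ yields the directory, and the directory selects a slot.

An action $a(x)$ can assign only entries whose support lies within its explicit arguments. For each tuple of argument positions holding distinct objects, it updates the copies addressed by those objects. This takes a bounded number of assignments. The source map depends only on $a$, the positions, and the equality pattern of $x$, and the inputs read only earlier components. Tests get no assignments. Guards, and the exclusion of double assignments, are Boolean combinations of equations between expressions.

We obtain layered programs for both $\mathcal D^*$ and $\mathcal D$, and Lemma 7 completes the proof. ∎

When guards and initial states are taken into account, no decidable criterion can be exact. The argument uses a standard simulation of machines by actions (cf. Erol, Nau, and Subrahmanian 1995).

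**Proposition 11.** *It is undecidable whether a keyed domain, with a computable family of legal instances, is encoded by an acyclic domain.*

*Proof.* Given a Turing machine with a one-way tape, take one instance per tape length, with a blank tape and a static successor function. Use fluents $\mathit{tape}[x]$, $\mathit{head}[\,]$, and $\mathit{state}[\,]$. Each instruction becomes an action whose explicit arguments are the old and new head positions. Its guards check that the instruction applies, and it assigns only constants and explicit arguments. This part is acyclic.

Add two entries with distinct contents, tests for them, and an action that exchanges them, guarded by the halting state. If the machine never halts, deleting this action gives an acyclic encoding. If it halts, the language of a large enough instance is not counter-free. ∎

### 7.3 Implicit Keys

When implicit arguments serve as keys, instance-wise encodings need not combine, even if the exponent in Definition 2 is bounded. The reason is that in an acyclic domain, many different words can be undone by one and the same word.

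**Lemma 12 (Common Undo).** *For every acyclic domain and all $k,\ell\geq 1$ there is an $N$ with the following property. Let $u_1,\dots,u_N$ be words of length at most $\ell$, all of whose concatenations are applicable in a reachable state $s$. Then there are*

- *a set $I$ of $k$ indices,*
- *a state $t$ reached from $s$ by a concatenation of the $u_i$, and*
- *a concatenation $e$ of words $u_i$ with $i\notin I$,*

*such that $t\cdot u_ie=t$ for every $i\in I$.*

*Proof.* We show by induction on $j$ that the claim holds for all $k$ with equality weakened to agreement on the levels $\le j$, and with $e$ made of $2^j-1$ words. For $j=0$, take $t=s$ and $e$ empty.

For the step, apply the hypothesis with a sufficiently large number in place of $k$, obtaining $I,t,e$. Put $w_i=u_ie$ for $i\in I$. By Lemma 4, every state reached from $t$ by concatenating these words agrees with $t$ on the levels $\le j$. In all these states, $w_i$ acts on level $j+1$ by one override $\omega_i$. Its touched set $T_i$ is a union of at most $b=m\ell2^j$ atoms and rows.

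We find $J\subseteq I$ of size $k+1$ such that an atom lying in two of the sets $T_i$, $i\in J$, lies in all of them. Let $X_i$ list the atoms and rows that make up $T_i$, together with a marker for each row that $T_i$ meets. Then $|X_i|\le2b$.

By the sunflower lemma (Erdős and Rado 1960), any sufficiently long list of sets of size at most $2b$ contains $k+1+b$ sets whose pairwise intersections all equal one *core*. Choose such sets among the $X_i$. The core has at most $b$ markers. If the marker of a row is in the core but the row itself is not, at most one chosen set lists that row, and we discard it. Let $J$ consist of $k+1$ remaining indices.

Suppose an atom lies in $T_i\cap T_{i'}$ for distinct $i,i'\in J$. The marker of its row is then in the core. If $X_i$ or $X_{i'}$ lists the row, the row is in the core, as neither set was discarded. Otherwise both list the atom, so the atom is in the core. In both cases it lies in every $T_i$ with $i\in J$.

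Pick $i_0\in J$ and put

$$I'=J\setminus\{i_0\},\qquad e'=e\,u_{i_0}e,\qquad t'=t\cdot\Big(\prod_{i\in I'}w_i\Big)w_{i_0}.$$

In $t'$, an atom touched by all the overrides from $J$ has the value given by $\omega_{i_0}$. An atom touched by only one of them has the value given by that one. Hence, for $i\in I'$, the word $u_ie'=w_iw_{i_0}$ leaves level $j+1$ of $t'$ unchanged. It also restores the lower levels. Finally, $e'$ consists of $2^{j+1}-1$ words, none with an index in $I'$.

Taking $j$ to be the depth proves the lemma. ∎

In Library, a state is a pile of books on a table. The action $\mathit{pull}(x)$ has the preconditions $\mathit{top}(z_1)$, $\mathit{on}(z_2,x)$, and $\mathit{on}(x,z_3)$. It deletes these atoms and adds $\mathit{top}(x)$, $\mathit{on}(x,z_1)$, and $\mathit{on}(z_2,z_3)$. The test $\mathit{on?}(x,x')$ has the precondition $\mathit{on}(x,x')$. The domain is well-formed and strongly connected.

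**Theorem 13 (Library).** *Every instance of Library has a counter-free language, with $n=2$, and a well-formed acyclic encoding. No acyclic domain, well-formed or not, encodes Library.*

*Proof.* A word $w$ puts the books it pulls on top, in the order of their last pulls, and preserves the order of the others. So $s\cdot w=s\cdot w^2$ whenever $w^2$ is applicable in $s$. Moreover, *pull* is not repeatable and the test is idle. Theorem 8 gives the first claim.

Suppose an acyclic domain encodes Library, and take $N$ from Lemma 12 for $k=\ell=2$. Consider a pile of books $0,\dots,N$ with $0$ on top, and let $u_i=\mathit{pull}(i)\,\mathit{pull}(0)$. All concatenations of these words are applicable.

The lemma yields books $x\ne y$, a word $u$, and a word $e$ pulling neither book, such that $uu_xe$ and $uu_ye$ reach the same state of the encoding. These words therefore have the same continuations. But the first leaves $x$ above $y$ and the second leaves $y$ above $x$, and the tests distinguish different piles. ∎

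## 8 Examples

### 8.1 Cycles That Cannot Be Removed

**Hanoi.** Put the smaller of two discs on peg $A$ and the larger on $B$. The word $\mathit{move}(A,C)\,\mathit{move}(B,A)\,\mathit{move}(C,B)$ exchanges them and can be repeated forever. The action $\mathit{move}(A,B)$ is applicable exactly after an even number of repetitions. So even this one instance has no acyclic encoding.

**Delivery.** GJG learn Delivery with argument-free moves by observing the agent's position. No choice of static predicates can replace this observation. On a grid of width $n$, the action $\mathit{right}()$ can be done $n-1$ times from the left border, but not $n$ times. By Lemma 5, an acyclic encoding needs depth at least $n-1$, and for $n\ge3$ none is well-formed.

**Sliding tiles.** GJG observe the blank fully and the tiles locally. If tile positions can be tested, observing the blank alone is not enough. Moving it around a $2\times2$ square repeats the observations but rotates three tiles, contrary to the remark after Lemma 5.

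### 8.2 Cycles That Can Be Removed

**Bookmark.** The actions in (1) assign $\mathit{at}[g]:=c$, $\mathit{mark}[g]:=\mathit{at}[g]$, and $\mathit{at}[g]:=\mathit{mark}[g]$. Each has the guard that the new value differs from the old one, so none is repeatable. All flow edges copy within a block $\{\mathit{at}[g],\mathit{mark}[g]\}$. Every source map is the identity or has an image of size at most one. Hence K1–K3 hold, and one well-formed acyclic domain encodes all instances.

This encoding remembers part of the history, and it has to. The point matters because GJG's *extended traces* may declare two states equal, which forces all invented predicates to agree on them.

**Proposition 14.** *Let $P$ be a Bookmark instance with one agent and at least two locations. In every acyclic encoding of $P$, some two words that reach the same state of $P$ reach different states of the encoding.*

*Proof.* Otherwise each atom of the encoding is a Boolean function $S(a,b)$ of the position $a$ and the saved position $b$, and all pairs $(a,b)$ are reachable. Some atom is not constant, since *save* is only sometimes applicable. Choose one of lowest level. By Lemma 4, each ground action either always keeps it or always gives it the same value.

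Suppose some $\mathit{move}(g,c)$ keeps it. Then $S(a,b)=S(c,b)$ depends only on $b$. The action *save* maps $(a,b)$ to $(a,a)$ for all $a\neq b$. Whether it keeps the atom or sets it, $S$ is constant.

Otherwise every move sets the atom, so $S(a,b)$ depends only on $a$. The action *back* maps $(a,b)$ to $(b,b)$ for all $a\ne b$, and again $S$ is constant. Both cases contradict the choice of the atom. ∎

Bookmark thus has an encoding within GJG's completeness conditions, and yet the loop cannot learn it from traces that reveal all state equalities.

## 9 Conclusions

A cycle in the dependency graph may belong to the encoding or to the behavior. In a single instance, the only obstacles to a well-formed acyclic model are counting and repeated actions that change the state. In keyed domains, all cycles can be removed unless they compute new values, carry values between different sets of objects, or permute values. With implicit keys, a further obstacle appears, as acyclic domains cannot maintain a move-to-front list.

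For learning, the results suggest supplying scratch objects, and treating state equalities as information that is sometimes better withheld. Open problems include the least depth and size of the encodings, and an exact criterion for useful classes of domains with implicit keys.
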